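# Disproving and Proving Termination of Sole Combinatory Calculus by Counting Arguments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakano and Iwami disproved the termination of eight combinators from Smullyan's book and left two others, $\mathbf S_3$ and $\mathbf S_4$, open. We show that neither is terminating. Both are instances of a syntactic sufficient condition for non-termination, which applies to rules of unbounded arity and depth and needs no computer search. We also give a sufficient condition for termination, and determine exactly the terminating members of three infinite classes of combinators that distribute a block of arguments. In particular, $\mathbf S_4$ becomes terminating when it distributes three or more arguments instead of two.

## 1 Introduction

A combinator $Z$ is given by a rule $Zx_1\dots x_n\to e$, where $e$ is an applicative combination of the variables. The terms built from $Z$ alone form its *sole combinatory calculus*, and $Z$ is *terminating* if none of them has an infinite reduction. If $e$ repeats no variable, every step makes a term smaller. If it does, termination can go either way. The combinator $\mathbf S$ is not terminating, and Waldmann [10] showed that normalization of $\mathbf S$-terms is decidable. On the other hand, Probst and Studer [7] proved termination of $\mathbf Jxyzw\to xy(xwz)$.

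Iwami [4] examined the combinators of Smullyan's book [8] and left the ten in Fig. 1 unsettled. Nakano and Iwami [6] refined the tree-automata method of Endrullis and Zantema [2] and disproved the termination of eight of them with a SAT solver. Their search did not succeed for $\mathbf S_3$ and $\mathbf S_4$. Iwami and Nakano [5] later disproved termination for two infinite families: one generalizes $\mathbf M$, $\mathbf O$ and $\mathbf P$ (for $\mathbf O$ see also [3]), and the other consists of the generalized $\mathbf S$ combinators of Curry and Feys [1].

$$
\begin{array}{ll}
\mathbf Pxyz\to z(xyz) & \mathbf P_3xyz\to y(xzy)\\
\mathcal D_1xyzw\to xz(yw)(xz) & \mathcal D_2xyzw\to xw(yz)(xw)\\
\mathbf\Phi xyzw\to x(yw)(zw) & \mathbf\Phi_2xyzwv\to x(ywv)(zwv)\\
\mathbf S_1xyzw\to xyw(zw) & \mathbf S_2xyzw\to xzw(yzw)\\
\mathbf S_3xyzwv\to xy(zv)(wv)\qquad & \mathbf S_4xyzwv\to z(xwv)(ywv)
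\end{array}
$$

**Fig. 1.** The ten combinators considered in [6].

We disprove the termination of $\mathbf S_3$ and $\mathbf S_4$ (Theorem 3), so all ten combinators are non-terminating. We then prove a general criterion (Theorem 6) that builds a non-terminating term from the shape of the rule. It covers nine of the ten combinators, including the two new ones, and it allows erasing rules.

Finally, we prove a termination criterion (Theorem 7) and obtain necessary and sufficient conditions for three infinite classes (Theorem 9). For example, consider the rules

$$Zx_1\dots x_{h+1}y_1\dots y_k\to x_{i_0}(x_{i_1}y_1\dots y_k)\cdots(x_{i_h}y_1\dots y_k),\tag{1}$$

where $h\ge2$, $k\ge1$, and $i_0,\dots,i_h$ is any permutation of $1,\dots,h+1$. They include $\mathbf\Phi$, $\mathbf\Phi_2$ and $\mathbf S_4$. Such a combinator is terminating if and only if $h=2$, $i_0=3$ and $k\ge3$.

## 2 Preliminaries

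We fix a rule $Zx_1\dots x_n\to e$, where $e$ is built from $x_1,\dots,x_n$ by application. Not every variable has to occur in $e$. *Terms* are built from $Z$ and variables by application, which associates to the left. A term without variables is *ground*. We write $t\sigma$ for the instance of $t$ under a substitution $\sigma$, and $\to^+$ for reduction in one or more steps. Replacing all variables by $Z$ preserves reductions, so $Z$ is terminating if and only if no ground term has an infinite reduction.

Every term has a unique form $ft_1\dots t_a$ with $a\ge0$, where the *head* $f$ is $Z$ or a variable. The terms $t_j$ are its *arguments*. An occurrence of a variable *has $a$ arguments* if the largest subterm headed by that occurrence has $a$ arguments. An *argument subterm* is the right-hand part of an application.

For $0\le j\le n$, we write $X_j=\{x_{n-j+1},\dots,x_n\}$ for the set of the last $j$ variables of the rule.

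## 3 Disproving termination of combinators by ladders

This section introduces certificates of non-termination, called ladders, and gives them for $\mathbf S_3$ and $\mathbf S_4$. It then shows how to construct ladders from a rule.

### 3.1 Disproving termination with ladders

As in [2], we look for a non-empty set of reducible terms in which reduction can always continue. We only ask that a reduct contain a member of the set, which is the role of the sink state in [6]. We describe the set by counting arguments. Informally, $L_j$ below consists of terms that diverge after receiving $j$ arguments from $L_K$.

**Definition 1.** Let $K\ge1$. A *$K$-grading* is a sequence $L_0\subseteq L_1\subseteq\cdots$ of sets of ground terms such that $t\in L_{j+1}$ and $u\in L_K$ imply $tu\in L_j$. Let $\Lambda$ be a set of pairs $(F,\nu)$ of a ground term and a natural number.

- (1-1) A grading *respects* $\Lambda$ if $F\in L_\nu$ for every $(F,\nu)\in\Lambda$.
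- (1-2) A pair $(F,\nu)$ *holds* in a grading if, for all $u_1,\dots,u_\nu\in L_K$, we have $Fu_1\dots u_\nu\to^+t$ for some $t$ with a subterm in $L_0$.

The set $\Lambda$ is a *$K$-ladder* if each of its pairs holds in every $K$-grading that respects $\Lambda$.

In a $K$-grading, a member of $L_{i+j}$ applied to $i$ members of $L_K$ lies in $L_j$. In particular, $L_K$ is closed under application. When pairs are added to a ladder, only the new pairs need to be checked, since a grading that respects the larger set also respects the smaller one.

**Lemma 2.** If a $K$-ladder contains a pair $(A,K)$, then the term $AA\dots A$ with $K+1$ copies of $A$ has an infinite reduction.

*Proof.* Let $\Lambda$ be the ladder. Let $(L_j)_{j\ge0}$ be the least family of sets such that

$$Fu_1\dots u_a\in L_j\quad\text{whenever }(F,\nu)\in\Lambda,\ \ u_1,\dots,u_a\in L_K,\ \text{ and }\nu\le a+j.$$

Every member of $L_j$ has the displayed form. Hence the family is a $K$-grading, and the case $a=0$ shows that it respects $\Lambda$.

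A member $Fu_1\dots u_a$ of $L_0$ has $a\ge\nu$, so it contains $Fu_1\dots u_\nu$. By (1-2), every term with a subterm in $L_0$ therefore reduces in at least one step to another such term. Since $A\in L_K$, the term in the statement belongs to $L_0$. ∎

**Theorem 3.** Neither $\mathbf S_3$ nor $\mathbf S_4$ is terminating.

- (3-1) For $Z=\mathbf S_3$, let $W=ZZZZ$ and $A=Z(ZZZ)ZWW$. Then $AA$ has an infinite reduction.
- (3-2) For $Z=\mathbf S_4$, let $U=ZZ$, $V=ZUU$ and $A=Z(ZU)(ZU)VU$. Then $AAA$ has an infinite reduction.

*Proof.* For (3-1), we show that $\{(W,2),(A,1)\}$ is a 1-ladder. Take a 1-grading that respects this set, and let $u_1,u_2\in L_1$. We have

$$Wu_1u_2\to ZZ(Zu_2)(u_1u_2),\qquad Au_1\to W(Wu_1)(Wu_1).\tag{2}$$

The first reduct contains $u_1u_2\in L_0$. The second lies in $L_0$ because $W\in L_2$ and $Wu_1\in L_1$.

For (3-2), we show that $\{(U,4),(V,3),(A,2)\}$ is a 2-ladder. Take a 2-grading that respects this set, and let $u_1,\dots,u_4\in L_2$. We have

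$$
\begin{aligned}
Uu_1u_2u_3u_4&\to u_2(Zu_3u_4)(u_1u_3u_4),\\
Vu_1u_2u_3&\to u_1(Uu_2u_3)(Uu_2u_3),\\
Au_1u_2&\to V(Vu_1)(Vu_1)u_2.
\end{aligned}\tag{3}
$$

The first reduct contains $u_1u_3u_4\in L_0$. The second lies in $L_0$ because $Uu_2u_3\in L_2$. The third lies in $L_0$ because $V\in L_3$ and $Vu_1\in L_2$. Lemma 2 gives both statements. ∎

### 3.2 Constructing ladders from reduction rules

Both ladders above descend from a term that needs many arguments to a term that needs only $K$. We now give conditions on $e$ under which such a descent is possible.

Let $B$ and $H$ be sets of terms built from $x_1,\dots,x_n$, and let $c\ge1$. We write $\langle B,H\rangle_c$ for the least set that contains $B$, is closed under application, and contains $bd_1\dots d_c$ whenever $b\in H$ and $d_1,\dots,d_c$ belong to it. Induction on this definition gives the following fact for every $K$-grading and every ground substitution $\sigma$:

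$$B\sigma\subseteq L_K\ \text{ and }\ H\sigma\subseteq L_{K+c}\quad\Longrightarrow\quad\langle B,H\rangle_c\,\sigma\subseteq L_K.\tag{4}$$

**Definition 4.** Let $K\ge1$ and $0\le c\le n-K$. By downward induction on $c$, we call $c$ a *$K$-width* if $e$ has a subterm $d_0d_1\dots d_K$ such that either

- (4-1) all variables of this subterm belong to $X_{K+c}$, or
- (4-2) $d_0,\dots,d_K\in\langle X_{K+c},\,X_n\setminus X_{K+c}\rangle_{c'}$ for some $K$-width $c'>c$.

A width satisfying (4-1) is *direct*.

For example, consider $\mathbf S_4$ with $K=2$. The subterm $ywv$ uses only the last four variables, so 2 is a direct width. The terms $z$, $xwv$ and $ywv$ belong to $\langle\{z,w,v\},\{x,y\}\rangle_2$, so the whole right-hand side shows that 1 is a width.

**Lemma 5.** If $c$ is a $K$-width, then some $K$-ladder contains a pair $(I,K+c)$. If $c$ is direct, then the set of all pairs $(Za_1\dots a_{n-K-c},\,K+c)$ with ground terms $a_i$ is a $K$-ladder.

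*Proof.* We use downward induction on $c$. Let $d_0\dots d_K$ be the subterm in Definition 4. For $I=Za_1\dots a_{n-K-c}$ and $u_1,\dots,u_{K+c}\in L_K$, we have $Iu_1\dots u_{K+c}\to e\sigma$, where $\sigma$ maps $X_{K+c}$ into $L_K$. The pair $(I,K+c)$ holds if every $d_i\sigma$ lies in $L_K$, because then $(d_0\dots d_K)\sigma\in L_0$.

In case (4-1), this is true for all choices of the $a_i$, since $L_K$ is closed under application.

In case (4-2), the induction hypothesis gives a ladder containing a pair $(I',K+c')$. Choose every $a_i$ to be $I'$ and add $(I,K+c)$ to this ladder. In a grading that respects the resulting set, $\sigma$ maps $X_n\setminus X_{K+c}$ into $L_{K+c'}$. Thus $d_i\sigma\in L_K$ by (4). ∎

**Theorem 6.** Let $c$ be a $K$-width. If $c=0$, then $Z$ is not terminating.

If $c\ge1$, then $Z$ is not terminating provided that there are integers $r,k$ and sets $\Gamma,H$ satisfying the following conditions. Here $\bar y=y_1\dots y_k$ is the list of the last $k$ variables of the rule, in order.

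- (6-1) $1\le r\le K$, $\ \max(r,c)\le k<n$, and $\Gamma\subseteq\{x_1,\dots,x_{n-k}\}$.
- (6-2) Every member of $H$ has the form $ft_1\dots t_{q(f)}$, where $f\in\{x_1,\dots,x_{n-k}\}\setminus\Gamma$, the number $q(f)$ depends only on $f$, and the $t_i$ are arbitrary terms built from $x_1,\dots,x_n$.
- (6-3) Either every $q(f)$ is $0$, or $c$ is direct and every $q(f)$ is at most $n-K-c$.
- (6-4) $e=d_0d_1\dots d_r$ with $d_0,\dots,d_r\in\langle X_r\cup\{g\bar y\mid g\in\Gamma\},\,H\rangle_c$.

*Proof.* Take the ladder of Lemma 5, using the one in its second statement if $c$ is direct. It contains a pair $(I,K+c)$. If $c=0$, Lemma 2 applies. Assume $c\ge1$.

For each head $f$ of a member of $H$, choose a ground term $J_f$ such that the ladder contains $(J_fa_1\dots a_{q(f)},\,K+c)$ for all ground terms $a_i$. This is possible by (6-3). If $q(f)=0$, take $J_f=I$. Otherwise, take $Z$ applied to $n-K-c-q(f)$ copies of $Z$.

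Put $F_{k+1}=I$. For $\rho=k,k-1,\dots,r$, we define a term $F_\rho$ with exactly $n-\rho$ arguments. First write

$$F_{\rho+1}=Ga_1\dots a_{k-\rho}.$$

For $\rho=k$, this just means $G=I$. For $\rho<k$, it is possible because $F_{\rho+1}$ has $n-\rho-1\ge k-\rho$ arguments. Define a substitution $\sigma_\rho$ on the first $n-\rho$ variables of the rule by

$$g\mapsto G\ \ (g\in\Gamma),\qquad f\mapsto J_f\ \ (f\text{ a head in }H),\qquad y_i\mapsto a_i\ \ (1\le i\le k-\rho),$$

sending the remaining ones to $Z$. The three groups of variables are disjoint by (6-1) and (6-2). Let

$$F_\rho=(Zx_1\dots x_{n-\rho})\sigma_\rho.$$

Add the pairs $(F_\rho,\,K+\rho-r)$ for $r\le\rho\le k$ to the ladder. We check that they hold in every $K$-grading that respects the enlarged set. For $u_1,\dots,u_\rho,v_1,\dots,v_{K-r}\in L_K$, we have

$$F_\rho u_1\dots u_\rho v_1\dots v_{K-r}\to(d_0\sigma)(d_1\sigma)\dots(d_r\sigma)v_1\dots v_{K-r},\tag{5}$$

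where $\sigma$ extends $\sigma_\rho$ by sending the last $\rho$ variables to $u_1,\dots,u_\rho$. The hypotheses of (4) are satisfied:

- We have $X_r\sigma\subseteq L_K$ because $r\le\rho$.
- For $g\in\Gamma$, we have $(g\bar y)\sigma=F_{\rho+1}u_1\dots u_\rho$. If $\rho<k$, this term lies in $L_{K+1-r}\subseteq L_K$. If $\rho=k$, it lies in $L_K$ because $I\in L_{K+c}\subseteq L_{K+k}$.
- We have $H\sigma\subseteq L_{K+c}$ by the choice of the terms $J_f$.

By (6-4), every $d_i\sigma$ therefore lies in $L_K$. The reduct in (5) is a member of $L_K$ applied to $K$ members of $L_K$, so it lies in $L_0$.

The enlarged set is thus a ladder. It contains $(F_r,K)$, and Lemma 2 concludes the proof. ∎

### 3.3 Applying the criterion to specific combinators

Table 1 lists instances of Theorem 6, all with $c=1$. The third column gives the subterm required by Definition 4. The width is direct except for $\mathbf S_4$, which was treated after that definition. The first six rows recover seven results of [6], and the last two rows are the kinds of family treated in [5].

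**Table 1.** Instances of Theorem 6.

| Combinator | $K$ | Subterm | $r$ | $k$ | $\Gamma$ | $H$ |
|---|---|---|---|---|---|---|
| $\mathbf P$ | 2 | $xyz$ | 1 | 2 | $\{x\}$ | $\emptyset$ |
| $\mathcal D_1,\mathcal D_2$ | 3 | $e$ | 2 | 2 | $\emptyset$ | $\{x,y\}$ |
| $\mathbf\Phi$ | 1 | $zw$ | 1 | 1 | $\{y,z\}$ | $\{x\}$ |
| $\mathbf\Phi_2$ | 2 | $zwv$ | 1 | 2 | $\{y,z\}$ | $\{x\}$ |
| $\mathbf S_1$ | 1 | $zw$ | 1 | 1 | $\{z\}$ | $\{xy\}$ |
| $\mathbf S_2$ | 2 | $yzw$ | 1 | 2 | $\{x,y\}$ | $\emptyset$ |
| $\mathbf S_3$ | 1 | $wv$ | 1 | 1 | $\{z,w\}$ | $\{xy\}$ |
| $\mathbf S_4$ | 2 | $e$ | 1 | 2 | $\{x,y\}$ | $\{z\}$ |
| $Zx\bar y\to y_k(x\bar y)$ | $k$ | $x\bar y$ | 1 | any | $\{x\}$ | $\emptyset$ |
| $Zx_1x_2\bar y\to x_1\bar y(x_2\bar y)$ | $k$ | $x_2\bar y$ | 1 | any | $\{x_1,x_2\}$ | $\emptyset$ |

The only combinator of Fig. 1 missing from the table is $\mathbf P_3$, which is settled in [6].

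## 4 Characterizing termination of distributors

This section gives a sufficient condition for termination and combines it with the results of Section 3.

### 4.1 Proving termination with levels

Let $\varphi:\mathbb N\to\mathbb N$ be non-decreasing, with $\varphi(\ell)\le\ell$ for all $\ell$. We propagate *levels* down a term as follows. If $xt_1\dots t_a$ is given level $\ell$, then its head occurrence $x$ gets level $\ell+a$, and $t_j$ is given level $\varphi(\ell+a-j)$.

Informally, a level bounds the number of further arguments that a subterm may receive. The next proof adapts Tait's computability method [9], with levels in place of types.

**Theorem 7.** Suppose that, for every $\lambda\ge0$, giving $e$ level $\lambda$ gives each occurrence of each $x_i$ a level at most $\varphi(\lambda+n-i)$. Then $Z$ is terminating.

*Proof.* Let $\mathrm{SN}$ be the set of ground terms without an infinite reduction. Define $R_\ell$ as the set of ground terms $t$ such that

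$$tu_1\dots u_j\in\mathrm{SN}\quad\text{for all }0\le j\le\ell\text{ and all }u_i\in R_{\varphi(j-i)}\ (1\le i\le j).$$

This is a recursion on $\ell$, since $\varphi(j-i)<\ell$. Clearly $\mathrm{SN}=R_0\supseteq R_1\supseteq\cdots$. We also have

$$t\in R_{\ell+1}\ \text{ and }\ u\in R_{\varphi(\ell)}\quad\Longrightarrow\quad tu\in R_\ell.\tag{6}$$

Indeed, let $j\le\ell$ and $u_i\in R_{\varphi(j-i)}$. Then $u\in R_{\varphi(j)}$ by monotonicity, so $u,u_1,\dots,u_j$ is one of the lists in the definition of $R_{\ell+1}$.

We show that $Z$ belongs to every $R_\ell$. Let $u_i\in R_{\varphi(j-i)}$ for $1\le i\le j$. In particular, every $u_i$ is in $\mathrm{SN}$. If $j<n$, all reductions of $Zu_1\dots u_j$ take place inside the $u_i$, so this term is in $\mathrm{SN}$.

If $j\ge n$, put $\lambda=j-n$ and $\sigma=\{x_i\mapsto u_i\mid 1\le i\le n\}$, and give $e$ level $\lambda$. Since $u_i\in R_{\varphi(\lambda+n-i)}$, the hypothesis shows that $\sigma$ replaces each variable occurrence of level $\ell'$ by a member of $R_{\ell'}$. Induction on $e$ using (6) gives $e\sigma\in R_\lambda$. As $u_{n+i}\in R_{\varphi(\lambda-i)}$, we obtain

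$$(e\sigma)u_{n+1}\dots u_j\in\mathrm{SN}.$$

An infinite reduction of $Zu_1\dots u_j$ cannot stay inside the $u_i$, so it eventually contracts the redex at the head. The resulting term is obtained from $(e\sigma)u_{n+1}\dots u_j$ by zero or more reduction steps, which is a contradiction. Hence $Z\in R_\ell$ for all $\ell$.

By (6), the set $\bigcap_\ell R_\ell$ is closed under application. It contains $Z$, so it contains every ground term. ∎

### 4.2 Three classes of distributors

**Definition 8.** Let $m,k\ge1$, and let $t$ be a term built from $x_1,\dots,x_m$. Let $\Gamma$ be a set of variables of $t$ that includes every variable having an occurrence without arguments. The *distributor* given by these data is the combinator

$$Zx_1\dots x_my_1\dots y_k\to e,$$

where $e$ is obtained from $t$ by replacing each $g\in\Gamma$ by $g\bar y=gy_1\dots y_k$. Its *slack* is $s=m-\max\{i\mid x_i\in\Gamma\}$.

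Here $n=m+k$, and variables may be repeated or omitted in $t$. The combinators $\mathbf S$, $\mathbf S_2$, $\mathbf\Phi$ and $\mathbf\Phi_2$ are distributors of slack 0, while $\mathbf S_4$ has slack 1. The first two classes below contain terms $t$ of arbitrary depth.

**Theorem 9.** Let $Z$ be a distributor.

- (9-1) Suppose that $s=0$. Then $Z$ is terminating if and only if no variable occurrence in $e$ has more than $k$ arguments and, in addition, either $t$ is a variable or $e$ has exactly one argument.
- (9-2) Let $a\ge2$ and $k\ge2a-1$. Suppose that $t$ is not a variable, that every occurrence in $t$ of a variable in $\Gamma$ has no arguments, and that every other variable occurrence in $t$ has exactly $a$ arguments. Then $Z$ is terminating if and only if $s\ge a-1$.
- (9-3) Suppose that $t=x_px_{i_1}\dots x_{i_h}$ with $h\ge1$, and that all of $x_1,\dots,x_m$ occur in $t$. Then $Z$ is terminating if and only if $x_p\notin\Gamma$ and either $h=1$, or $h=2$, $p=m$ and $k\ge3$.

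*Proof.* Put $B=\{g\bar y\mid g\in\Gamma\}$ and $H=\{x_1,\dots,x_m\}\setminus\Gamma$. The subterm $x_{m-s}\bar y$ shows that $s+1$ is a direct $k$-width. Theorem 6 with $r=1$ and $q=0$ gives the following statement.

> (∗) If $c$ is a $K$-width for some $K$, $1\le c\le k$, and $e=dd'$ with $d,d'\in\langle B,H\rangle_c$, then $Z$ is not terminating.

*Statement (9-1).* Here 1 is a $k$-width. Let $D=\langle B,H\rangle_1$. Every occurrence of a variable of $H$ has at least one argument. By induction, $e$ belongs to $D$, and so does every argument subterm of $e$ other than the variables $y_j$. There are four cases.

If $t$ is a variable, then $e$ repeats no variable. Every step decreases the size of a term, so $Z$ is terminating.

If $t$ is not a variable and $e$ has at least two arguments, then $e=dd'$ with $d,d'\in D$. By (∗), $Z$ is not terminating.

Suppose that $e$ has a subterm $xt_1\dots t_{k+1}$. Then $x\in\{x_1,\dots,x_m\}$, because the $y_j$ have no arguments. The set $E=\langle X_k,\{x_1,\dots,x_m\}\rangle_1$ contains each $g\bar y=(gy_1)y_2\dots y_k$, and hence contains $D$. Therefore $xt_1,t_2,\dots,t_{k+1}\in E$. By (4-2), 0 is a $k$-width, and $Z$ is not terminating by Theorem 6.

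In the remaining case, $e$ has exactly one argument and no occurrence has more than $k$ arguments. We apply Theorem 7 with $\varphi(\ell)=k\lfloor\ell/k\rfloor$. Give $e$ level $\lambda$ and put $\mu=\varphi(\lambda)$. The head of $e$ gets level $\lambda+1\le\mu+k$, and its argument gets level $\mu$. If $xt_1\dots t_b$ has level $\mu$ and $b\le k$, then $x$ gets level at most $\mu+k$, and each $t_j$ gets level $\varphi(\mu+b-j)=\mu$. Thus every occurrence of $y_j$ has level $\mu\le\varphi(\lambda+k-j)$, and every occurrence of $x_i$ with $i\le m$ has level at most

$$\mu+k=\varphi(\lambda+k)\le\varphi(\lambda+n-i).$$

Hence $Z$ is terminating.

*Statement (9-2).* The term $e$ is an $a$-ary tree with inner nodes labelled by variables of $H$ and leaves in $B$.

Suppose that $s\le a-2$, and put $c=s+1$. Then $c\le a-1\le k$, and every subtree belongs to $\langle B,H\rangle_c$. Write $e=(fd_1\dots d_{a-1})d_a$. The left part also belongs to $\langle B,H\rangle_c$, since $a-1\ge c$. By (∗), $Z$ is not terminating.

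Suppose that $s\ge a-1$. We apply Theorem 7 with $\varphi(\ell)=\max(\ell-a+1,0)$. Give $e$ level $\lambda$. The children of a subtree of level $\mu$ get levels at most $\varphi(\mu+a-1)=\mu$, so every subtree has level at most $\lambda$. The variables satisfy the required bounds:

- An occurrence of $x_i\in H$ has level at most $\lambda+a\le\lambda+k-a+1\le\varphi(\lambda+n-i)$, since $k\ge2a-1$ and $n-i\ge k$.
- An occurrence of $x_i\in\Gamma$ has level at most $\lambda+k\le\varphi(\lambda+n-i)$, since $n-i\ge k+s\ge k+a-1$.
- An occurrence of $y_j$ has level at most $\varphi(\lambda+k-j)$, which is the bound for the $(m+j)$-th variable.

Hence $Z$ is terminating.

*Statement (9-3).* All of $x_{i_1},\dots,x_{i_h}$ belong to $\Gamma$. If $x_p\in\Gamma$, then $s=0$ and the head of $e$ has $k+h>k$ arguments. By (9-1), $Z$ is not terminating.

Assume $x_p\notin\Gamma$. If $h=1$, then $e$ repeats no variable, so $Z$ is terminating. If $h\ge2$ and $p<m$, then $s=0$, so $Z$ is not terminating by (9-1).

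It remains to consider $h\ge2$ and $p=m$. Then $s=1$, the number 2 is a $k$-width, and $h\ge m-1$ because every variable occurs. Write $e=(x_md_1\dots d_{h-1})d_h$ with $d_j\in B$.

- If $h=2$ and $k\ge3$, then $Z$ is terminating by (9-2) with $a=2$.
- If $h\ge3$ and $k\ge2$, then (∗) applies with $c=2$.
- If $h=k=2$, then $x_m,d_1,d_2\in\langle X_3,X_n\setminus X_3\rangle_2$. Hence 1 is a 2-width, and (∗) applies with $c=1$.
- If $k=1$ and $h\ge m$, then $n=m+1$, and the subterm $x_md_1\dots d_m$ shows that 1 is a direct $m$-width. Again (∗) applies with $c=1$.

The last case is $k=1$ and $h=m-1$, so that $n=h+2$. Here we give a ladder directly. Let $F$ be $Z$ applied to $h$ copies of $Z$ and then to $ZZZ$. Let $A$ be $Z$ applied to $h+1$ copies of $F$. For any ground term $u$, we have

$$Fu\to ZZZ\underbrace{(Zu)\dots(Zu)}_{h}\to Zub_1\dots b_h$$

for some terms $b_j$, because the $(h+1)$-th argument of the second redex is $Zu$. For any $v$, the term $Zub_1\dots b_hv$ is a redex, and its contractum contains $uv$ because $x_1\in\Gamma$. So $(F,2)$ holds in every 1-grading.

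Moreover, $Au\to F(Fu)\dots(Fu)$ with $h\ge2$ copies of $Fu$. If $F\in L_2$ and $u\in L_1$, this reduct contains $F(Fu)(Fu)\in L_0$. Therefore $\{(F,2),(A,1)\}$ is a 1-ladder, and $Z$ is not terminating by Lemma 2. ∎

The statement about the rules (1) is a special case of (9-3). In particular,

$$Zx_1x_2x_3y_1\dots y_k\to x_3(x_1y_1\dots y_k)(x_2y_1\dots y_k)$$

is terminating exactly when $k\ge3$. The combinator $\mathbf S_4$, which is the case $k=2$, is the last non-terminating member of this family.

## 5 Concluding remark

We have shown that $\mathbf S_3$ and $\mathbf S_4$ are not terminating, which completes the list in Fig. 1. We have also given general sufficient conditions for non-termination and for termination, and exact conditions for three infinite classes of distributors.

Theorem 9 does not cover all distributors of positive slack. For instance, it does not classify the binary trees of (9-2) when $k\le2$. It would be interesting to know whether every terminating distributor whose rule repeats a variable satisfies the hypothesis of Theorem 7 for some $\varphi$.

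## A Tree automata for $\mathbf S_3$ and $\mathbf S_4$

We translate Theorem 3 into the certificates used in [6]. For a non-deterministic bottom-up tree automaton, let $\mathcal L(q)$ be the set of ground terms that reach the state $q$. We write $(p,p')\rightsquigarrow q$ for a transition at an application.

A *termination-disproving automaton with a final sink* (TDA-S) has a single final state $q_F$ and satisfies three conditions:

- The set $\mathcal L(q_F)$ is non-empty, and every pair of states containing $q_F$ has a transition to $q_F$ and to no other state.
- The set $\mathcal L(q_F)$ contains no normal form.
- For every state $q$, an innermost step from a term of $\mathcal L(q)$ leads into $\mathcal L(q)\cup\mathcal L(q_F)$.

**Theorem 10.** The combinator $\mathbf S_3$ has a TDA-S with 10 states, and $\mathbf S_4$ has one with 11 states.

*Proof.* Both automata have a sink $q_F$ and a state $\top$ with $Z\rightsquigarrow\top$ and $(\top,\top)\rightsquigarrow\top$. Thus $\mathcal L(\top)$ contains all ground terms. The other transitions for $\mathbf S_3$ are

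$$
\begin{gathered}
Z\rightsquigarrow1,\quad(1,1)\rightsquigarrow2,\quad(2,1)\rightsquigarrow3,\quad(3,1)\rightsquigarrow4,\quad(1,3)\rightsquigarrow5,\\
(5,1)\rightsquigarrow6,\quad(6,4)\rightsquigarrow7,\quad(7,4)\rightsquigarrow8,\quad(4,8)\rightsquigarrow8,\quad(8,8)\rightsquigarrow q_F,
\end{gathered}
$$

and those for $\mathbf S_4$ are

$$
\begin{gathered}
Z\rightsquigarrow1,\quad(1,1)\rightsquigarrow2,\quad(1,2)\rightsquigarrow3,\quad(3,2)\rightsquigarrow4,\quad(2,8)\rightsquigarrow4,\quad(1,3)\rightsquigarrow5,\\
(5,3)\rightsquigarrow6,\quad(6,4)\rightsquigarrow7,\quad(7,2)\rightsquigarrow8,\quad(4,8)\rightsquigarrow8,\quad(8,8)\rightsquigarrow9,\quad(9,8)\rightsquigarrow q_F.
\end{gathered}
$$

In both automata, states $1,\dots,8$ accept only terms with at most four arguments, and these arguments are again accepted by such states. So these states accept only normal forms.

Below, $u,u',u''$ range over $\mathcal L(8)$. Call $uu'$ a *core* for $\mathbf S_3$, and $uu'u''$ a core for $\mathbf S_4$. Because of $\top$, the set $\mathcal L(q_F)$ consists exactly of the terms containing a core. It is non-empty, since the term $A$ of Theorem 3 lies in $\mathcal L(8)$.

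For $\mathbf S_3$, a member of $\mathcal L(8)$ is $A$ or has the form $Wu$. A core is therefore its own only redex, and its contractum contains a core by (2).

For $\mathbf S_4$, a member $b$ of $\mathcal L(4)$ is $V$ or has the form $Uu$. A member of $\mathcal L(8)$ has the form $bu$ or $Z(ZU)(ZU)bU$. The only possible step from a term of $\mathcal L(9)$ is

$$Z(ZU)(ZU)bUu\to b(Vu)(Vu),$$

which stays in $\mathcal L(9)$. A core has exactly one redex. Either it is of this kind, and the reduct is a core, or it is of a kind shown in the first two lines of (3), and the reduct contains a core.

In both automata, then, every accepted term is reducible. An innermost redex cannot properly contain a core, so it lies inside a given core or is disjoint from it. In either case the reduct still contains a core. ∎

Nakano and Iwami [6] report that their search excludes a TDA-S with at most nine states for either combinator. Given that computation, the automaton for $\mathbf S_3$ has the least possible number of states, and the one for $\mathbf S_4$ is within one of it.
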